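# A sharp dataset size threshold in non uniform Fourier sampling optimization for stationary Gaussian signals

Claude

*Autonomous unpublished manuscript*

***Abstract—*** Gradient methods that optimize off-the-grid Fourier sampling schemes often stop close to their initialization, and large datasets have been proposed as a remedy. We determine how large the dataset must be in a model case. It consists of $P$ one-dimensional stationary Gaussian signals of length $N$ with a smooth positive spectral density $\rho$, reconstructed by the pseudo-inverse from $M$ noiseless samples. We assume that $M\to\infty$ and that $N/M$ grows faster than any power of $\log N$. There is then a sharp threshold at
$$P_c=\frac{N^2\log(N/M)}{3\,\|\rho'/\rho\|_\infty^2}.$$
Below it, the gradient flow started from the uniform scheme never changes the sampling density. Above it, the flow increases the captured energy by a constant factor. If $P\gg P_c$ and $\rho$ has only two critical points, the flow captures asymptotically as much energy as the best scheme. We also describe the limiting densities of the local minimizers. The main tool is an estimate of the gradient that holds for all schemes, however clustered.

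## 1 Introduction

Several methods in magnetic resonance imaging learn the positions of Fourier samples by gradient descent on a training set [3, 4]. Gossard, de Gournay and Weiss [1] observed that such a descent can leave a uniform scheme essentially uniform, although low frequencies should be preferred. They gave a criterion for the existence of many local minimizers and verified it for an oscillating signal with $M=O(\sqrt N)$ samples. From experiments, they suggested that large datasets ease the problem by smoothing the average power spectrum. In later experiments with up to $100$ images, the spurious minimizers were still present [2].

This leaves three questions. How bad are the local minimizers? Does the descent actually stop at a bad one? How many signals are needed to prevent this?

We answer them for the noiseless pseudo-inverse and stationary Gaussian signals in one dimension, in a regime that includes $M=\lfloor N^\beta\rfloor$ for every $0<\beta<1$. The answers depend on a single parameter, the limit $\kappa$ of $N\sqrt{\log(N/M)/(3P)}$.

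- Local minimizers place almost all their samples near the set $\{|\rho'|\le\kappa\rho\}$. Every density carried by $\{|\rho'|<\kappa\rho\}$ is approached by local minimizers (Theorem 1).
- The gradient flow started from the uniform scheme is frozen forever if $\kappa>\|\rho'/\rho\|_\infty$, and escapes if $\kappa<\|\rho'/\rho\|_\infty$. It is asymptotically optimal if $\kappa=0$ and $\rho$ has two critical points (Theorem 4).

By contrast, the global minimizer is asymptotically optimal as soon as $P\gg\log N$. The descent therefore needs about $N^2$ times more data than the statistical problem does.

The main difficulty lies in the escape. Samples may cluster along the flow, and the conditioning bounds used in [1] are then unavailable. We avoid them by working with the polynomials that vanish at the samples. This leads to orthogonal polynomials for a weight with $M$ zeros on the unit circle. Toeplitz asymptotics that are uniform in the positions of the zeros are known for fixed $M$ [12]. We need a growing $M$, and prove a bound on the recurrence coefficients that is uniform in both the number and the positions (Lemma 1). The change of variables in Section 7.3 is the classical loop equation argument, see [13]. The idea of reading fluctuations from recurrence coefficients comes from [14, 15].

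The closest landscape results concern other regimes. Variable projection and MUSIC have been analyzed for data generated by a sum of spikes, locally in [6] and under a separation assumption in [7]. A benign population landscape is known for Toeplitz covariance fitting with free amplitudes and at least $N$ frequencies [8]. Generalization bounds for sampling on a grid appear in [5]. The simplification of empirical risks with the sample size is studied for other models in [9, 10]. That small oscillations of an energy act like dry friction is a classical idea in mechanics [11]. To our knowledge, neither a threshold nor a global guarantee for the plain gradient flow was known for the problem of [1].

## 2 Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $z=e^{i\theta}$. Unless a measure is specified, integrals are taken with respect to $d\theta/2\pi$. A signal $u\in\mathbb C^N$ is identified with the polynomial $\sum_{j<N}u_jz^j$. These polynomials form the subspace $\mathcal P_N$ of $L^2(\mathbb T)$.

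The Toeplitz matrix $T(g)$ is the compression to $\mathcal P_N$ of the multiplication by $g$. We set
$$D=\mathrm{diag}\big(j-\tfrac{N-1}2\big)_{0\le j<N},\qquad a(\theta)=N^{-1/2}e^{-i\theta D}(1,\dots,1)^T,\qquad \hat u(\theta)=a(\theta)^*u .$$
Then $\|D\|\le N/2$, $a^*a'=0$, $\|a'\|^2=\|Da\|^2=(N^2-1)/12$ and $[D,T(g)]=-iT(g')$.

A scheme is a list of nodes $\Theta=(\theta_1,\dots,\theta_M)\in\mathbb T^M$. Its density is $\nu_\Theta=\frac1M\sum_m\delta_{\theta_m}$, and its Vandermonde matrix is $A=[a(\theta_1),\dots,a(\theta_M)]$. Up to irrelevant phases, this is the matrix of [1] for the frequencies $\xi_m=-N\theta_m/2\pi$. For a function $v$ on $\mathbb T$, we let $\partial_v=\sum_mv(\theta_m)\partial_m$, where $\partial_m=\partial/\partial\theta_m$.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $c,C>0$ never depend on $N,M,P$ or $\Theta$. "With high probability" (w.h.p.) means with probability tending to $1$.

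## 3 Preliminaries

### 3.1 The setting

Fix a positive nonconstant function $\rho\in C^\infty(\mathbb T)$. The signals $u_1,\dots,u_P$ are independent circular complex Gaussian vectors with covariance $\Sigma=T(\rho)$. We write
$$\Sigma_P=\frac1P\sum_pu_pu_p^*,\qquad W=\Sigma_P-\Sigma,\qquad \rho_P=\frac1P\sum_p|\hat u_p|^2 .$$

Let $n=N-M$, $z_m=e^{i\theta_m}$ and
$$q(z)=\prod_m(z-z_m),\qquad V=q\,\mathcal P_n .$$
Let $Q$ and $\Pi=\Pi_\Theta$ be the orthogonal projectors on $V$ and on its orthogonal complement in $\mathcal P_N$. For distinct nodes, $V=\ker A^*$. The cost of the pseudo-inverse is therefore
$$J(\Theta)=\frac1{2P}\sum_p\|(A^*)^+A^*u_p-u_p\|^2=\tfrac12\mathrm{tr}\,\Sigma_P-\tfrac12E_P(\Theta),\qquad E_P=\mathrm{tr}(\Sigma_P\Pi).$$

The last expression is smooth on all of $\mathbb T^M$, and we take it as the definition of $J$. At repeated nodes, the literal cost is at least $J$. Since distinct nodes are dense, every local minimizer of the literal cost is a local minimizer of $J$.

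We measure the quality of a scheme by the energy $E_\infty=\mathrm{tr}(\Sigma\Pi)$ that it captures from a new signal. This is the only part of the expected error that depends on the scheme.

We let $N\to\infty$, set $L=\log(N/M)$, and assume in all asymptotic statements that
$$M\to\infty,\qquad M/N\to0,\qquad \kappa_N:=N\sqrt{\frac{L}{3P}}\to\kappa\in[0,\infty].\tag{H1}$$
To construct minimizers, we will also assume that
$$L/\log\log N\to\infty.\tag{H2}$$

One of our results covers all the reconstructors of [1]. They have the form $y\mapsto A\phi(A^*A)y$, with $\phi(x)=1$ (back-projection), $\phi(x)=1/x$ (pseudo-inverse) or $\phi(x)=(1+\lambda)/(x+\lambda)$ (Tikhonov). We let $\tilde J$ denote the corresponding cost, averaged over a white measurement noise of variance $\sigma^2$. The parameters $\lambda$ and $\sigma$ are fixed.

### 3.2 Elementary observations

We use three standard facts. First, if the nodes are at mutual distance at least $2\pi R/N$ with $R>1$, then $\|A^*A-I\|\le1/R$, see [16]. Hence
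$$\Pi\preceq\tfrac R{R-1}AA^*.\tag{1}$$

Second, for a Hermitian matrix $B$, the variable $\mathrm{tr}(WB)$ is a linear combination of independent centered exponential variables. The weights are the eigenvalues of $\Sigma^{1/2}B\Sigma^{1/2}/P$, each repeated $P$ times. The sub-gamma inequality [17, §2.4] gives, with probability at least $1-2e^{-s}$,
$$|\mathrm{tr}(WB)|\le\|\Sigma B\|_F\sqrt{2s/P}+\|\rho\|_\infty\|B\|\,s/P.\tag{2}$$

Third, if $P\ge N$, then w.h.p. [18, Ch. 4]
$$\|W\|\le C\sqrt{N/P}.\tag{3}$$

Set $h_m(\theta)=\frac12\cot\frac{\theta-\theta_m}2=\frac i2\frac{z+z_m}{z-z_m}$ and $h=\sum_mh_m$. Multiplication by $h_m$ maps $V$ into $\mathcal P_N$.

**Proposition 1** (Regularity of the projector). *For all schemes,*
$$\partial_m\Pi=\Pi h_mQ+(\Pi h_mQ)^*,\qquad \|\partial_m\Pi\|_*\le2N.$$
*Consequently, $\|\Pi_\Theta-\Pi_{\Theta'}\|_F^2\le\|\Pi_\Theta-\Pi_{\Theta'}\|_*\le2N\sum_m|\theta_m-\theta_m'|$.*

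*Proof.* Differentiate $\Pi(qs)=0$ for $s\in\mathcal P_n$, using $\partial_mq=(i/2-h_m)q$. This gives $(\partial_m\Pi)Q=\Pi h_mQ$. The formula follows because $\Pi(\partial_m\Pi)\Pi=0$.

The space $h_mV$ lies in $\frac q{z-z_m}\mathcal P_{n+1}$, which contains $V$ with codimension one. Thus $\Pi h_mQ$ has rank at most one. For $p\in V$, the quotient $p/(z-z_m)$ is a sum of fewer than $N$ backward shifts of $p$ with unimodular weights. Hence $\|h_mp\|\le N\|p\|$. The last claim uses $\|\Pi_\Theta-\Pi_{\Theta'}\|\le1$. ∎

Define $\omega=\omega(N)=\frac MN\log\frac{eN}M$. Under (H1), we have $N\omega^2=o(M)$.

**Proposition 2** (The density determines the energy). *For $g\in C^\infty(\mathbb T)$, $M\le N/4$ and every scheme,*
$$\Big|\mathrm{tr}(T(g)\Pi)-\sum_mg(\theta_m)\Big|\le C_gN\omega^2 .$$

The proof is given in Section 7.2. In particular, uniformly in $\Theta$,
$$\tfrac1ME_\infty(\Theta)=\int\rho\,d\nu_\Theta+o(1),\qquad \tfrac1M\max E_\infty=\max\rho+o(1).\tag{4}$$

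**Proposition 3** (Global minimizers need few signals). *If $P/\log N\to\infty$, then $\frac1M\sup_\Theta|E_P-E_\infty|\to0$ in probability. The global minimizers of $J$ are then asymptotically optimal for $E_\infty$.*

*Proof.* Apply (2) with $B=\Pi$ and $s=CM\log N$ to all the schemes on a grid of mesh at most $N^{-3}$. The deviation is $O(M\sqrt{\log N/P})$. By Proposition 1, rounding a scheme to this grid costs at most $2\|W\|M/N^2$, and $\mathbb E\|W\|\le2\,\mathrm{tr}\,\Sigma=O(N)$. ∎

## 4 Theoretical issues

### 4.1 The densities of spurious minimizers

Let
$$U_\kappa=\{|\rho'|<\kappa\rho\},\qquad S_\kappa=\{|\rho'|\le\kappa\rho\}.$$
Distances between probability measures are 1-Wasserstein distances.

**Theorem 1** (All limiting densities). *Assume (H1) and let $\epsilon>0$.*

*i) If $\kappa<\infty$, then w.h.p. every critical point $\Theta$ of $J$ satisfies $\int(|\rho'|-\kappa\rho)_+^2\,d\nu_\Theta\le\epsilon$.*

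*ii) If $\kappa>0$ and (H2) holds, then w.h.p. every probability measure on $\overline{U_\kappa}$ is within $\epsilon$ of the density of a local minimizer of $J$.*

We have $\overline{U_\kappa}=S_\kappa$ unless $\kappa$ is a local minimum value of $|\rho'|/\rho$, which excludes at most countably many $\kappa$. For all other $\kappa>0$, under (H1) and (H2), the set of densities of local minimizers converges to the set of *all* probability measures on $S_\kappa$. The convergence is in probability, for the Hausdorff distance.

When $U_\kappa=\mathbb T$, local optimality thus says nothing about the density. By (4), the values of $E_\infty/M$ at local minimizers then fill the whole interval $[\min\rho,\max\rho]$ in the limit.

Here is a heuristic for the constant. The slope $\rho_P'$ fluctuates around $\rho'$ with standard deviation $\rho N/\sqrt{6P}$, on the scale $1/N$. Each node can choose among about $N/M$ positions. The largest fluctuation available to it is thus about $\sqrt{2L}$ standard deviations, which is $\kappa_N\rho$. The next two theorems make this precise.

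### 4.2 Frozen trajectories

**Theorem 2** (A trap around every separated scheme). *Assume (H1), (H2) and $\kappa>0$. Fix a compact set $\Omega\subset U_\kappa$ and $b>0$, and let $\tau=1/(N\log^2N)$. W.h.p., every $\Theta^0\in\Omega^M$ whose nodes are at mutual distance at least $3b/M$ belongs to a box $\prod_m[\theta_m^-,\theta_m^+]$ such that $|\theta_m^\pm-\theta_m^0|\le b/M$ and, for all $\Theta$ in the box,*
$$\pm\partial_mJ(\Theta)>0\quad\text{whenever}\quad|\theta_m-\theta_m^\pm|\le\tau .$$
*If in addition $P(M\log N/N)^4\to0$, the same holds for $\tilde J$.*

The proof is given in Section 7.5. A minimizer of $J$ over the box lies in its interior. Moreover, the box cannot be left by any method that moves each node against the sign of its partial derivative, continuously or by steps of length at most $\tau$. This includes the gradient flow for any diagonal metric, such as the one proposed in [1].

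The additional condition for $\tilde J$ is automatic if $P$ is bounded, or if $M\le N^\beta$ with $\beta<1/2$.

### 4.3 A law of dry friction

Let $\gamma(\Theta)=M^{-1/2}\|\nabla E_P(\Theta)\|$.

**Theorem 3** (The gradient at an arbitrary scheme). *Assume (H1) and $\kappa<\infty$. Fix $\epsilon>0$ and a compact set $\mathcal V\subset C(\mathbb T,\mathbb R)$. W.h.p., for all $\Theta\in\mathbb T^M$ and $v\in\mathcal V$,*
$$\Big|\frac1M\sum_mv(\theta_m)\big(\partial_mE_P(\Theta)-\rho'(\theta_m)\big)\Big|\le\kappa\int|v|\rho\,d\nu_\Theta+\epsilon\,(1+\gamma(\Theta)).$$

On average, the nodes thus feel the force $\rho'$, up to a friction of size at most $\kappa\rho$. The proof occupies Sections 7.1 to 7.4.

Let $f=(|\rho'|-\kappa\rho)_+$ and $x(\Theta)=\|f\|_{L^2(\nu_\Theta)}$. Choosing $v=\mathrm{sign}(\rho')f$ and using the Cauchy–Schwarz inequality, we get w.h.p., for all $\Theta$,
$$x^2\le x\gamma+\epsilon(1+\gamma).\tag{5}$$

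*Proof of Theorem 1.* Part i) is (5) with $\gamma=0$.

For ii), the probability measures on $\overline{U_\kappa}$ form a compact set. It has a finite $\epsilon/2$-net made of measures with a bounded density and a compact support in $U_\kappa$. The $M$ quantiles of such a measure are at mutual distance at least $c/M$, and their density converges to that measure. Theorem 2 gives a local minimizer whose nodes are within $O(1/M)$ of the quantiles. ∎

## 5 Escaping the minimizers

### 5.1 The critical size of the dataset

Consider the gradient flow $\frac{d}{dt}\Theta=-2\nabla J=\nabla E_P$, started from $M$ equispaced nodes. By (4), the initial value of $E_\infty/M$ tends to $\int\rho$. Let $\kappa_c=\|\rho'/\rho\|_\infty$, so that $P/P_c=(\kappa_c/\kappa_N)^2$.

**Theorem 4** (Sharp threshold). *Assume (H1) and let $\epsilon>0$.*

*i) If $\kappa>\kappa_c$ and (H2) holds, then w.h.p., for all $t\ge0$,*
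$$\max_m|\theta_m(t)-\theta_m(0)|\le\epsilon/M\qquad\text{and}\qquad\Big|\tfrac1ME_\infty(\Theta(t))-\int\rho\Big|\le\epsilon .$$

*ii) If $\kappa<\kappa_c$, there are $c,t_0>0$, depending only on $\rho$ and $\kappa$, such that w.h.p.*
$$\tfrac1ME_\infty(\Theta(t))\ge\int\rho+c\qquad\text{for all }t\ge t_0 .$$

*iii) Suppose that $\rho$ has exactly two critical points. There are $\kappa_0,t_0>0$, depending only on $\rho$ and $\epsilon$, such that if $\kappa\le\kappa_0$, then w.h.p.*
$$\tfrac1ME_\infty(\Theta(t))\ge\max\rho-\epsilon\qquad\text{for all }t\ge t_0 .$$

*Proof.* Part i) follows from Theorem 2 with $\Omega=\mathbb T$, and from (4).

In the other two cases, $P/N\to\infty$. By (3), we have $E_P=E_\infty+o(M)$ uniformly, and $0\le E_P/M\le C$. Along the flow, $\frac d{dt}E_P/M=\gamma^2$. Hence $\int_0^\infty\gamma^2dt\le C$, and it suffices to reach the claimed level, with a margin, at some time before $t_0$.

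For ii), the function $f$ in (5) is Lipschitz and not identically zero. So there is $r>0$ such that, for large $N$, $x(\Theta)\ge\frac12\|f\|_{L^2(\mathbb T)}$ on the ball of radius $r\sqrt M$ around $\Theta(0)$. Applying (5) with a small enough tolerance gives $\gamma\ge c_1>0$ on this ball. The flow leaves the ball before time $C/c_1^2$. By then, $E_P/M$ has increased by $\int\gamma^2dt\ge c_1\int\gamma\,dt\ge c_1r$.

For iii), let $\Phi_t$ be the flow of the vector field $\rho'$ on $\mathbb T$. All its trajectories but one converge to the maximizer of $\rho$. Choose $t_0$ such that $\int\rho\circ\Phi_{t_0}\ge\max\rho-\epsilon/4$. The function $\psi_t=\rho\circ\Phi_{t_0-t}$ solves $\partial_t\psi_t+\rho'\psi_t'=0$. Therefore
$$\frac d{dt}\int\psi_t\,d\nu_{\Theta(t)}=\frac1M\sum_m\psi_t'(\theta_m)\big(\partial_mE_P-\rho'(\theta_m)\big).$$
Apply Theorem 3 to $\mathcal V=\{\psi_t':0\le t\le t_0\}$ with tolerance $\epsilon'$, and set $C_0=\sup_{t\le t_0}\|\psi_t'\rho\|_\infty$. Integrating in time gives
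$$\int\rho\,d\nu_{\Theta(t_0)}\ge\int\rho\circ\Phi_{t_0}-\kappa C_0t_0-\epsilon'\big(t_0+\sqrt{Ct_0}\big)-o(1).$$
Take $\kappa_0=\epsilon/(4C_0t_0)$ and $\epsilon'$ small, and conclude with (4). ∎

The proofs of ii) and iii) only use the convergence of $\nu_{\Theta(0)}$ to the uniform measure. They also apply to independent uniform initial nodes.

Part iii) extends to small constant sampling rates. Given $\epsilon$, there is $c>0$ such that its conclusion holds with probability at least $1-\epsilon$ whenever $1/c\le M\le cN$ and $P\ge N^2L/c$. Otherwise, letting $c\to0$ would contradict the case $\kappa=0$.

### 5.2 An example

Take the autoregressive spectrum $\rho(\theta)=|1-e^{i\theta}/2|^{-2}$, and assume (H1) and (H2). Here $\kappa_c=4/3$, $\int\rho=4/3$ and $\max\rho=4$, so
$$P_c=\tfrac3{16}N^2\log(N/M).$$
For $\log N\ll P\le0.99P_c$, the global minimizer of $J$ is asymptotically optimal, but the flow captures only a third of the optimal energy at all times. For $P\gg P_c$, the flow captures asymptotically all of it.

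## 6 Conclusion

In the model studied here, large datasets do overcome the spurious minimizers, as suggested in [1]. They start to do so at an explicit size of order $N^2\log(N/M)$. Below that size, more data, more time and diagonal metrics all leave the uniform density unchanged.

The escape results are proved only for the noiseless pseudo-inverse. The trapping results require (H2) and a separated initialization. Higher dimensions, nonstationary signals, nonlinear reconstructors and stochastic gradients are not covered.

## 7 Proofs

### 7.1 A uniform bound on Verblunsky coefficients

Let $\varphi_j=k_jz^j+\dots$, with $k_j>0$, be the orthonormal polynomials for the weight $|q|^2$. Let $\alpha_{j-1}=-\overline{\varphi_j(0)}/k_j$ be the Verblunsky coefficients. The zeros $\lambda_i$ of $\varphi_n$ lie in the open unit disc. On the circle, the Christoffel–Darboux formula [19] gives
$$\sum_{j<n}|\varphi_j|^2=|\varphi_n|^2\Psi,\qquad\Psi=\sum_{i=1}^n\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2},\qquad\int\Psi=n.\tag{6}$$

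Let $\delta=z\frac d{dz}$. Since $\delta q/q=M/2-ih$, every polynomial $s$ satisfies
$$\delta(qs)=(M/2-ih)qs+q\,\delta s .\tag{7}$$
In particular,
$$\delta p+ihp\in V\quad\text{for all }p\in V,\qquad\text{and hence}\qquad\Pi hQ=i\Pi DQ.\tag{8}$$

**Lemma 1.** *Let $n\ge M\ge1$, $N=n+M$ and $F=q\varphi_n$. For arbitrary nodes, and with an absolute constant $C$,*
$$\|hF\|^2\le MN/2\qquad\text{and}\qquad|\alpha_{n-1}|\le C\omega(N).$$

*Proof.* The polynomial $F=\sum_{k\le N}F_kz^k$ has norm one and is orthogonal to $V$.

*Step 1: the norm of $hF$.* Let $G=\delta F-(N-M/2)F$. By (7),
$$G+ihF=q(\delta\varphi_n-n\varphi_n)\in V.$$
Thus $\langle G,F\rangle+i\int h|F|^2=0$. Both $\langle G,F\rangle$ and the integral are real, so $\langle G,F\rangle=0$. This means that $\sum_k(N-k)|F_k|^2=M/2$. Now $\|G\|^2$ is the variance of $k$ for the weights $|F_k|^2$, and therefore
$$\|G\|^2\le\sum_k(N-k)^2|F_k|^2\le MN/2 .$$
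For $p\in V$, (8) gives $\langle G,p\rangle=\langle F,\delta p\rangle=\langle F,-ihp\rangle=\langle ihF,p\rangle$. So $G-ihF$ is orthogonal to $V$, hence to $G+ihF$. It follows that $\|hF\|=\|G\|$.

*Step 2: $|F|$ rarely exceeds one by much.* Let $y=\sqrt{\Psi/N}$. By (6), $N|F|^2y^2$ is the diagonal of the reproducing kernel of $V$. It has integral $n$, and it is at most $N$ because $V\subset\mathcal P_N$. Hence $|F|y\le1$ and $\int|F|y\ge\int|F|^2y^2=n/N$. Where $|F|\ge1$, we have $y\le1$. The function $e=(|F|-1)_+$ thus satisfies
$$\|e\|^2\le\int(|F|-y)^2\le1+\frac nN-\frac{2n}N=\frac MN .$$

*Step 3: an identity for $\alpha_{n-1}$.* Let $F^\sharp=qz^n\overline{\varphi_n}$. Orthogonality gives $\langle qs,F^\sharp\rangle=s(0)/k_n$ whenever $\deg s\le n$. So $|\langle F,F^\sharp\rangle|=|\alpha_{n-1}|$ and, by (7),
$$\langle\delta F,F^\sharp\rangle=\tfrac M2\langle F,F^\sharp\rangle-i\langle hF,F^\sharp\rangle .$$
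On the other hand, the zeros of $q$ are on the circle, so $\overline{F^\sharp}$ is a unimodular constant times $z^{-N}F$. Since $\int z^{-N}F\,\delta F=\frac N2\int z^{-N}F^2$, the left-hand side equals $\frac N2\langle F,F^\sharp\rangle$. We obtain
$$\tfrac n2|\alpha_{n-1}|\le\int|h||F|^2 .$$

*Step 4: conclusion.* We use Boole's classical observation that $2h/M$ has the standard Cauchy law. Indeed, $\frac1M\sum_m\frac{z_m+z}{z_m-z}$ has positive real part in the disc, equals $1$ at the origin, and has boundary values $2ih/M$. It is the Cayley transform of a finite Blaschke product fixing the origin, and such a product preserves Lebesgue measure.

Thus $\{|h|>t\}$ has measure at most $M/t$. With $B=\{|h|>N\}$ and $|F|\le1+e$, we get
$$\int_B|h||F|^2\le\|hF\|\big(|B|^{1/2}+\|e\|\big)\le CM,$$
$$\int_{B^c}|h||F|^2\le2\int_{B^c}|h|+2N\|e\|^2\le CM\log\frac{eN}M .$$
Since $n\ge N/2$, the lemma follows. ∎

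### 7.2 Proof of Proposition 2

Extend $Q$ and $\Pi$ by zero to $L^2(\mathbb T)$, and let $Q^\perp=I-Q$ on that space.

We use the CMV representation [19, §4.2]. Orthonormalize $1,z,z^{-1},z^2,\dots$ for the weight $|q|^2$, and multiply the result by $qz^{\lfloor(n-1)/2\rfloor}$. This gives an orthonormal basis $(e_j)$ of $L^2(\mathbb T)$ with
$$|e_j|=|q\varphi_j|,\qquad V=\mathrm{span}(e_0,\dots,e_{n-1}).$$
In this basis, multiplication by $z$ is the five-diagonal unitary matrix
$$(B_0\oplus B_2\oplus\cdots)(1\oplus B_1\oplus B_3\oplus\cdots),\qquad B_j=\begin{pmatrix}\bar\alpha_j&\sqrt{1-|\alpha_j|^2}\\ \sqrt{1-|\alpha_j|^2}&-\alpha_j\end{pmatrix}.$$
Let $Q_l$ be the projector on the $e_j$ with $n-2l\le j<n$. For a trigonometric polynomial $g$ of degree at most $l$, the band structure gives
$$Q^\perp gQ=Q^\perp gQ_l.\tag{9}$$

**Lemma 2.** *Let $M\le N/4$, $k,l\in\mathbb Z$ and $s=1+|k|+|l|\le N/100$. Then*
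$$\mathrm{tr}(Qz^kQ^\perp z^lQ)=|l|\,\mathbf 1_{k+l=0}+O(s^4\omega^2),$$
$$\Big|\int z^k|q\varphi_j|^2\Big|\le Cs^2\omega(M+j)^2\qquad(k\ne0,\ j\ge n).$$

*Proof.* The first quantity is a sum of $O(s^2)$ products of an entry of the matrix of $z^k$ with an entry of that of $z^l$. The second is a diagonal entry of the matrix of $z^k$. They only involve the $\alpha_i$ whose index is within $4s$ of $n$, respectively of $j$. Let $\beta$ be the largest modulus of these coefficients. By Lemma 1, $\beta\le C\omega$, respectively $\beta\le C\omega(M+j)$. The bounds are trivial if $\beta>1/2$.

Otherwise, replace these $\alpha_i$ by $t\alpha_i/\beta$ with $|t|\le1/2$, and all the others by $0$. At $t=0$, we obtain the CMV matrix of Lebesgue measure. The two quantities then equal $|l|\mathbf 1_{k+l=0}$ and $0$, which also settles the case $\beta=0$.

Both quantities are even in $t$. Indeed, $B_i(-\alpha)=-\mathsf SB_i(\alpha)\mathsf S$ with $\mathsf S=\mathrm{diag}(1,-1)$. Changing $t$ into $-t$ therefore conjugates the relevant part of the matrix by $\mathrm{diag}((-1)^i)$.

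The matrix stays unitary, and its first two derivatives in $t$ are bounded in norm. The second derivatives of the two quantities are thus $O(s^4)$ and $O(s^2)$. Taylor's formula at $t=\beta$ concludes the proof. ∎

We now show that, for every $k\in\mathbb Z$,
$$\Big|\mathrm{tr}(T(z^k)\Pi)-\sum_mz_m^k\Big|\le C(1+|k|)^2N\omega^2.\tag{10}$$
This is clear for $k=0$. For $1+|k|>N/100$, it follows from the trivial bound $2M$. In the remaining cases, we may assume by continuity that the nodes are distinct. Since $\mathrm{tr}\,T(z^k)=0$,
$$\mathrm{tr}(T(z^k)\Pi)=-\sum_{j<n}\int z^k|q\varphi_j|^2 .$$
If $n\to\infty$ with the nodes fixed, then $A^*A\to I$, and the left-hand side tends to $\sum_mz_m^k$. The difference in (10) is therefore the tail of this series. By Lemma 2, it is at most $C(1+|k|)^2\sum_{N'\ge N}\omega(N')^2$, which proves (10).

Proposition 2 follows by expanding $g$ in Fourier series. ∎

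### 7.3 The gradient for an infinite dataset

**Proposition 4.** *For a trigonometric polynomial $v$, $M\le N/4$ and every scheme,*
$$\Big|\partial_vE_\infty-\sum_m(v\rho')(\theta_m)\Big|\le C_{v,\rho}\,(1+N\omega^2).$$

*Proof.* Again we may assume that the nodes are distinct. Add $n$ random points $x_1,\dots,x_n$ to the nodes, and call the $N$ resulting points $y_1,\dots,y_N$. Give $(x_j)$ the density proportional to $\prod_{a<b}|e^{iy_a}-e^{iy_b}|^2$. This is the determinantal process with kernel $Q$.

For $X_g=\sum_jg(x_j)$, the standard cumulant formulas [20] read
$$\mathbb EX_g=\mathrm{tr}(gQ),\qquad\mathrm{Cov}(X_f,X_g)=\mathrm{tr}(QfQ^\perp gQ),$$
where the covariance is bilinear. The third joint cumulant of $X_{g_1},X_{g_2},X_{g_3}$ is the symmetrization of $\mathrm{tr}(Qg_1Q^\perp g_2(I-2Q)g_3Q)$. In particular, $\mathbb EX_\rho=\mathrm{tr}\,\Sigma-E_\infty$.

For real $v$, move the nodes along the flow of $v$, and change the variables $x_j$ by the same flow. Differentiating at time zero gives
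$$-\partial_vE_\infty=\mathbb EX_{v\rho'}+\mathrm{Cov}(X_\rho,Z),\qquad Z=\frac12\sum_{a,b}\big(v(y_a)-v(y_b)\big)\cot\frac{y_a-y_b}2 .\tag{11}$$
The diagonal summands are read as $2v'(y_a)$. They account for the Jacobian, up to a deterministic term.

Identity (11) is bilinear in $(\rho,v)$. So we may take $\rho=z^k$ and $v=z^l$, with $l\ge0$ by conjugation. Let $s=1+|k|+l$. It suffices to prove the bound $Cs^4(1+N\omega^2)$, and then to sum the Fourier series of $\rho$. For $s>N/100$, this bound follows from Proposition 1. Assume that $s\le N/100$.

By (10),
$$\mathbb EX_{v\rho'}=ikN\mathbf 1_{k+l=0}-\sum_m(v\rho')(\theta_m)+O(s^3N\omega^2).$$
If $l=0$, then $Z=0$ and we are done. If $l\ge1$, set $p_j=\sum_ae^{ijy_a}$. Expanding the cotangent gives
$$Z=i\Big(Np_l+\sum_{0<j<l}p_jp_{l-j}\Big).$$
By Lemma 2,
$$\mathrm{Cov}(X_\rho,iNp_l)=ilN\mathbf 1_{k+l=0}+O(s^4N\omega^2).$$
The two terms of order $N$ cancel.

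Finally, $\mathrm{Cov}(X_\rho,p_jp_{l-j})$ is the sum of $\mathbb Ep_j\,\mathrm{Cov}(X_\rho,p_{l-j})$, of the symmetric term, and of a third cumulant. By (10), $\mathbb Ep_j=\sum_mz_m^j-\mathrm{tr}(T(z^j)\Pi)=O(s^2N\omega^2)$. The covariances and the cumulant are $O(s)$, by the rank bound in (9). There are fewer than $s$ values of $j$, which gives the claim. ∎

### 7.4 Proof of Theorem 3

We have $\partial_vE_P=\partial_vE_\infty+\mathrm{tr}(W\partial_v\Pi)$. The set $\mathcal V$ can be approximated uniformly, to any accuracy $\epsilon'$, by finitely many trigonometric polynomials. This changes both sides of the inequality by at most $C\epsilon'(1+\gamma)$. In view of Proposition 4, it remains to prove the following.

**Proposition 5.** *Assume (H1) and $\kappa<\infty$. For a real trigonometric polynomial $v$ and $\epsilon>0$, w.h.p. every scheme satisfies*
$$|\mathrm{tr}(W\partial_v\Pi)|\le\kappa\sum_m(|v|\rho)(\theta_m)+\epsilon M .$$

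*Proof.* Let $l$ be the degree of $v$, and note that $P\ge cN^2L$. Fix a large integer $K$. The constants $C$ below do not depend on $K$. The terms $o(\cdot)$ and $O_K(\cdot)$ may depend on $K$, but they are uniform in the scheme.

For a multiset $\Lambda$ of nodes, write $\dot\Pi_\Lambda=i[\Pi_\Lambda,D]$. This is the derivative of $\Pi_\Lambda$ under a rigid rotation.

*Step 1: removing a term of low rank.* We have $\sum_mv(\theta_m)h_m=vh-g$, where $g=\sum_m(v-v(\theta_m))h_m$ is a trigonometric polynomial of degree at most $l$ with $\|g\|_\infty\le CM$. By (8) and (9),
$$\Pi(vh-g)Q=i\Pi T(v)\Pi DQ+\Pi vQ_lhQ-\Pi gQ_l .$$
The last two terms have rank at most $2l$. Their norm is at most $C\sqrt{MN}$, since $\|he_j\|^2\le MN/2$ for $n-2l\le j<n$ by Lemma 1. By (3), their traces against $W$ are $O(N\sqrt{M/P})=o(M)$.

By Proposition 1, we may therefore replace $\partial_v\Pi$ by
$$Y(\Theta)=i\Pi T(v)\Pi DQ-iQD\Pi T(v)\Pi .$$
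This matrix satisfies
$$\|Y(\Theta)-Y(\Theta')\|_F\le CN\|\Pi_\Theta-\Pi_{\Theta'}\|_F,\qquad\|Y-T(v)\dot\Pi\|_F\le CN.\tag{12}$$
For the second bound, move $T(v)$ to the left. Use $\|[T(v),\Pi]\|_F\le C$, which follows from (9), and $\|[T(v),D]\Pi\|_F\le C\sqrt M$.

*Step 2: reduction to a grid.* Let $\mathcal G_j$ be the set of multisets of $M$ nodes in the regular grid with $4^jN$ points. Then $\log|\mathcal G_j|\le s_j:=M(L+2j+2)$.

Given deterministic matrix-valued maps $B_j$ on $\mathcal G_j$, apply (2) to their Hermitian parts with $s=2s_j$. W.h.p., for all $j$ and all $\Theta\in\mathcal G_j$,
$$|\mathrm{Re}\,\mathrm{tr}(WB_j(\Theta))|\le C\Big(1+\frac jL\Big)\frac{\sqrt M}N\|B_j(\Theta)\|_F.\tag{13}$$

Let $\Theta^j\in\mathcal G_j$ be obtained by rounding the nodes down. Then $\Theta^{j-1}$ is a function of $\Theta^j$. By (12) and Proposition 1,
$$\|Y(\Theta^j)-Y(\Theta^{j-1})\|_F\le C2^{-j}N\sqrt M .$$
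Summing (13) over $j>K$ shows that replacing $\Theta$ by $\Theta^K$ changes $\mathrm{tr}(WY)$ by at most $CM/K$.

From now on, $\Theta\in\mathcal G_K$. For deterministic functions of $\Theta$, write $B\simeq B'$ if $\|B-B'\|_F\le CN\sqrt{M/K}$ for large $N$. By (13), the real parts of their traces against $W$ then differ by at most $CM/\sqrt K$. By (12), $Y\simeq T(v)\dot\Pi$.

*Step 3: localization.* We need two identities. If the $\Lambda_i$ are disjoint parts of $\Lambda$, then $\Pi_{\Lambda_i}\preceq\Pi_\Lambda$, and so
$$\Big\|\Pi_\Lambda-\sum_i\Pi_{\Lambda_i}\Big\|_F^2=|\Lambda|-\sum_i|\Lambda_i|+\sum_{i\ne j}\|\Pi_{\Lambda_i}\Pi_{\Lambda_j}\|_F^2.\tag{14}$$
For a real smooth function $g$, we have $T(g)^2\preceq T(g^2)$. If $|\Lambda|\le M$, Proposition 2 then gives
$$\|T(g)\Pi_\Lambda\|_F^2\le\sum_{\theta\in\Lambda}g(\theta)^2+o(M).\tag{15}$$

Cut the circle into $K^2$ equal arcs, and color them cyclically with $K$ colors. Discard the nodes of the least populated color, of which there are at most $M/K$. The others form groups $\Theta_1,\dots,\Theta_K$. These lie in arcs $I_k$ with centers $t_k$, lengths at most $2\pi/K$ and mutual distances at least $2\pi/K^2$.

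For $k\ne k'$, choose a smooth $g$ equal to $0$ on $I_k$ and to $1$ on $I_{k'}$. Inserting $I=T(g)+T(1-g)$ and using (15) gives $\|\Pi_{\Theta_k}\Pi_{\Theta_{k'}}\|_F^2=o(M)$. By (14), $\dot\Pi\simeq\sum_k\dot\Pi_{\Theta_k}$.

For $g\in\{v,\rho\}$ and $\Lambda\subset\Theta_k$, (15) and the boundedness of $[D,T(g)]$ give
$$\|(T(g)-g(t_k))\dot\Pi_\Lambda\|_F\le CN\sqrt{|\Lambda|}/K+o(N\sqrt M).\tag{16}$$
Since $\sum_k\sqrt{|\Theta_k|}\le\sqrt{KM}$, we conclude that $Y\simeq\sum_kv(t_k)\dot\Pi_{\Theta_k}$.

*Step 4: isolated and clustered nodes.* Measure distances in units of $2\pi/N$, and let $\eta=K^{-3}$. We split each group $\Theta_k$ into two pieces.

Let $\Lambda_0$ consist of the nodes of $\Theta_k$ that have another node of $\Theta_k$ within distance $K$. This includes the repeated nodes. Given $\Lambda_i$, let
$$Z_i=\{\text{grid points }\theta:\ \|\Pi_{\Lambda_i}a(\theta)\|^2>\eta\}.$$
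The sum of $a(\theta)a(\theta)^*$ over the grid is $4^KI$, so $|Z_i|\le4^KM/\eta$. If at least $\eta M$ nodes of $\Theta_k\setminus\Lambda_i$ lie in $Z_i$, add them to form $\Lambda_{i+1}$. Otherwise stop. There are at most $1/\eta$ additions.

Call the final multiset $\Theta_k^{\rm cl}$, and its complement $\Theta_k^{\rm is}$. The latter is $K$-separated. By (1) and the stopping rule,
$$\|\Pi_{\Theta_k^{\rm cl}}\Pi_{\Theta_k^{\rm is}}\|_F^2\le2\sum_{\theta\in\Theta_k^{\rm is}}\|\Pi_{\Theta_k^{\rm cl}}a(\theta)\|^2\le4\eta M .$$
By (14), and since $K\sqrt\eta=K^{-1/2}$,
$$Y\simeq\sum_kv(t_k)\big(\dot\Pi_{\Theta_k^{\rm is}}+\dot\Pi_{\Theta_k^{\rm cl}}\big).\tag{17}$$

*Step 5: entropy against variance.* Consider one of these $2K$ pieces $\Lambda$, and let $m=|\Lambda|$. We select $r$ of its nodes as centers.

- In an isolated piece, all nodes are centers, so $r=m$.
- In a clustered piece, the centers form a maximal $3K$-separated subset of $\Lambda_0$. Each has its own neighbor within distance $K$, and this neighbor is not a center. So $r\le m/2$.

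In both cases $(m-r)(m-2r)\ge0$, that is,
$$r(3m-2r)\le m^2.\tag{18}$$

For given $m$ and $r$, the number of possible pieces is at most $\exp(rL+O_K(M))$. Indeed, the centers can be chosen in $\binom{4^KN}r\le\exp(rL+O_K(M))$ ways. For a clustered piece, $\Lambda_0$ is then a multiset of at most $M$ nodes among the $O_K(M)$ grid points within $3K$ of the centers. Each addition is a subset of a set $Z_i$ that is already determined and has $O_K(M)$ elements.

Let $\Pi_0$ be the projector of the centers. Then $\Pi_\Lambda-\Pi_0$ is a projector of rank $m-r$. Applying (1) to $\Pi_0$, we get
$$\|\dot\Pi_\Lambda\|_F^2\le2\,\mathrm{tr}(D^2\Pi_\Lambda)\le\frac K{K-1}\frac{rN^2}6+\frac{(m-r)N^2}2\le\frac K{K-1}\,\frac{N^2}6\,(3m-2r).\tag{19}$$

Now apply (2) to $B=\dot\Pi_\Lambda$ with $s=rL+C_KM$. For $C_K$ large enough, a union bound covers all pieces, for all $m$ and $r$. We have
$$\sqrt{2s/P}\le\kappa_N\sqrt{6r}/N+o(\sqrt M/N),$$
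and the last term of (2) is $O(M/N)$. Using (16) with $g=\rho$, then (19) and (18), we obtain w.h.p., for every piece contained in $I_k$,
$$|\mathrm{tr}(W\dot\Pi_\Lambda)|\le\kappa_N\rho(t_k)\,m+Cm/K+o(M).$$

Insert this in (17). As $|v|\rho$ is Lipschitz, we get
$$|\mathrm{tr}(W\partial_v\Pi)|\le\kappa\sum_m(|v|\rho)(\theta_m)+CM/\sqrt K+o(M)$$
for all schemes. It remains to take $K$ large. ∎

### 7.5 Proof of Theorem 2

Set $\mu=N/\sqrt P=\kappa_N\sqrt{3/L}$ and $\eta=M\log N/N$. Since $\kappa>0$, we have $\mu\ge c/\sqrt{\log N}$. By (H2), $\eta$ tends to zero faster than any power of $1/\log N$.

*Step 1: three estimates.* The Dirichlet kernel $\mathcal K(x)=a(t)^*a(t+x)=\frac{\sin(Nx/2)}{N\sin(x/2)}$ satisfies $|\mathcal K^{(i)}(x)|\le CN^{i-1}/|x|$ for $i\le2$ and $1/N\le|x|\le\pi$. For points $t_j$ at mutual distance at least $d/N$, with $d\ge1$, it follows that
$$\sum_{k\ne j}|\mathcal K^{(i)}(t_k-t_j)|\le CN^i\log N/d.\tag{20}$$

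Next, the $j$-th coordinate of $\Sigma a(t)$ is $a(t)_j$ times the Fourier series of $\rho$ at $t$, restricted to the indices in $(j-N,j]$. Since $\rho$ is smooth,
$$\Sigma a(t)=\rho(t)a(t)+r(t),\qquad\|r(t)\|_1\le CN^{-1/2},\qquad\|\Sigma a'(t)-\rho(t)a'(t)\|_1\le CN^{1/2}.\tag{21}$$

Finally, w.h.p.
$$w:=\sup_{s,t}|a(s)^*Wa(t)|\le C\log N/\sqrt P.\tag{22}$$
Indeed, by Bernstein's inequality, each derivative in $s$ or $t$ multiplies this supremum by at most $N/2$. It is therefore enough to apply (2) to the real and imaginary parts on a grid of $O(N^2)$ pairs.

*Step 2: separated nodes decouple.* We claim that, uniformly over the schemes with mutual distances at least $b/M$,
$$\partial_mE_P(\Theta)=\rho_P'(\theta_m)+o(\mu).\tag{23}$$
Write $a_k=a(\theta_k)$, $r_k=r(\theta_k)$ and $H=A^*A$. Let $\tilde a_m$ be the $m$-th column of $AH^{-1}$. Differentiating $\Pi=AH^{-1}A^*$, as in [21], gives
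$$\partial_mE_P=2\,\mathrm{Re}\,(Qa_m')^*\Sigma_P\,\tilde a_m .$$
By (20), the absolute row and column sums of $H-I$ are $O(\eta)$, and $\|A^*a_m'\|_1=O(N\eta)$. A Neumann series yields
$$\tilde a_m=a_m+\sum_k\beta_ka_k,\qquad Qa_m'=a_m'+\sum_k\tilde\beta_ka_k,\qquad\|\beta\|_1=O(\eta),\quad\|\tilde\beta\|_1=O(N\eta).$$

By (22), $(Qa_m')^*W\tilde a_m=a_m'^*Wa_m+O(N\eta w)$, and $N\eta w=o(\mu)$. Since $Qa_m'$ is orthogonal to all the $a_k$, (21) gives
$$(Qa_m')^*\Sigma\tilde a_m=(Qa_m')^*\Big(r_m+\sum_k\beta_kr_k\Big)=a_m'^*r_m+O(\eta).$$
Here we used $\|a_k\|_\infty=N^{-1/2}$ and $\|a_m'\|_\infty\le N^{1/2}$. As $a_m'^*r_m=a_m'^*\Sigma a_m$ and $\eta=o(\mu)$, this proves (23).

For the other costs, we have
$$2\tilde J=2J+\mathrm{tr}\big(f_1(H)A^*\Sigma_PA\big)+\sigma^2\,\mathrm{tr}f_2(H),$$
where $f_1(x)=x(\phi(x)-1/x)^2$ and $f_2(x)=x\phi(x)^2$. Both functions are analytic near $1$, and $f_1$ vanishes there to second order.

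The matrix $\partial_mH$ has zero trace, and the moduli of its entries sum to $O(N\eta)$. The entries of $A^*\Sigma_PA$ are $O(1+w)$. Its derivative is supported on the $m$-th row and column, with entries $O(N(1+w))$. Expanding in powers of $H-I$ gives
$$\partial_m(\tilde J-J)=O(N\eta^2(1+w)).$$
This is $o(\mu)$ when $P\eta^4\to0$, so the rest of the proof applies to $\tilde J$ as well.

*Step 3: barriers are everywhere.* Partition the circle into arcs of length between $b/(8M)$ and $b/(4M)$. Keep those within distance $b/M$ of $\Omega$. We claim that w.h.p. each of them contains a point where $\rho_P'\ge\mu$ and a point where $\rho_P'\le-\mu$.

There is a fixed $\epsilon\in(0,1/4)$ such that $|\rho'|\le(1-3\epsilon)\kappa_N\rho$ on these arcs for large $N$. In one arc, take points $t_1,\dots,t_\ell$ with spacing $\log^3N/N$, where $\ell$ is of order $e^L/\log^3N$. Consider the Gaussian vector
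$$\Big(\frac{\hat u_p(t_j)}{\sqrt{\rho(t_j)}},\ \frac{\sqrt{12}\,\hat u_p'(t_j)}{N\sqrt{\rho(t_j)}}\Big)_{j\le\ell}.$$
Its covariance is $I+O(\log^{-2}N)$ in operator norm. This follows from (20), since the remainders in (21) contribute only $O(1/N)$ to each entry.

Whitening this vector gives independent standard complex Gaussian variables $(Z_{pj},\tilde Z_{pj})$. Each differs from the corresponding coordinate by a Gaussian variable of standard deviation $O(\log^{-2}N)$. Since $\rho_P'=\frac2P\mathrm{Re}\sum_p\overline{\hat u_p}\,\hat u_p'$, we can write
$$\rho_P'(t_j)=\frac{\mu\rho(t_j)}{\sqrt6}\,\zeta_j+R_j,\qquad\zeta_j=\sqrt{\frac2P}\,\mathrm{Re}\sum_p\overline{Z_{pj}}\tilde Z_{pj}.$$

The remainder $R_j$ is an average of $P$ independent variables of sub-exponential norm $O(N\log^{-2}N)$. Its mean is $\mathbb E\rho_P'(t_j)$. This is a Fejér mean of $\rho'$, equal to $\rho'(t_j)+O(1/N)$. By the Bernstein inequality for sub-exponential sums [18, Ch. 2], w.h.p.
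$$R_j=\rho'(t_j)+O(\mu/\log N)$$
simultaneously at the $O(N)$ points of all the arcs.

We have $\mu\sqrt{2L}/\sqrt6=\kappa_N$ and $\kappa_N/\mu\to\infty$. For large $N$, the event $\pm\zeta_j\ge(1-2\epsilon)\sqrt{2L}$ therefore implies
$$\pm\rho_P'(t_j)\ge\epsilon\kappa_N\rho(t_j)-o(\mu)\ge\mu .$$

Within an arc, the $\zeta_j$ are independent. Each has the law of $\sqrt{\Gamma/P}\,\xi$, where $\xi$ is standard normal and $\Gamma$ is an independent sum of $P$ unit exponential variables. By the central limit theorem, $\inf_P\mathbb P(\Gamma\ge P)>0$. So, for each sign, the event above has probability at least $e^{-(1-2\epsilon)L}$ when $N$ is large.

By (H2), the probability that it fails at all the points of the arc is at most
$$\exp\big(-\ell e^{-(1-2\epsilon)L}\big)\le\exp(-e^{\epsilon L})=o(1/N).$$
A union bound over the arcs and the two signs proves the claim.

*Step 4: the box.* By Step 3, we can choose
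$$\theta_m^-\in[\theta_m^0-b/M,\theta_m^0),\qquad\theta_m^+\in(\theta_m^0,\theta_m^0+b/M],\qquad\text{with}\quad\mp\rho_P'(\theta_m^\pm)\ge\mu .$$
By (22), $\|\rho_P''\|_\infty\le C+N^2w$. So $\rho_P'$ varies by $o(\mu)$ over a distance $\tau$.

All the schemes in the box have mutual distances at least $b/M$. By (23), they satisfy $\mp\partial_mE_P\ge\mu/2$ whenever $|\theta_m-\theta_m^\pm|\le\tau$. Since $\partial_mJ=-\frac12\partial_mE_P$, the theorem follows. ∎
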